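# REPEATED SAMPLING OF SEQUENCES: THE ACCURACY OF CONSENSUS VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consensus sequence voting combines $m$ noisy scans of a text into the string whose total edit distance to them is smallest. We analyze its accuracy when each symbol is independently open to error with probability $\delta$ (and to $s$ errors with probability $\delta^s$), while the insertions, deletions and substitutions made there are arbitrary. Suppose the letters are independent and identically distributed, and the likeliest has probability $e^{-H}<1$. We prove that the worst-case error per symbol is

$$\Bigg(\prod_{i=(m+1)/2}^{m}\frac{i\delta}{i\delta+H}\Bigg)^{1+o(1)}$$

as $\delta\to0$, uniformly over odd $m$. No other method has a better worst-case exponent. The product tends to $2^{-H/\delta}$ as $m$ grows, and ordinary independent deletions already produce this floor.

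We also treat texts that are not random. If no word occurs $K$ times in a row, the error per symbol is at most $55q(CK\delta)^{m/2}$, where $q$ is the alphabet size and $C$ is an absolute constant. Over a fixed alphabet, every such text of length $n$ is therefore recovered exactly, with high probability, from $O(\log n)$ scans whenever $\delta\le1/(4CK)$.

## INTRODUCTION

A recognition system that may look at its input more than once can outvote its own accidents. Zhou and Lopresti [11] made this precise for a single feature under symmetric noise: a majority over many samples removes all but the intrinsic error. Their motivation was an experiment in optical character recognition (OCR), where three scans of a page were combined by *consensus sequence voting* [8].

That experiment lies outside their analysis. An OCR system drops and inserts symbols, so its outputs do not line up, and the consensus must decide which symbols vote against which. It does this by minimizing total edit distance over all strings. How quickly does the error of this global minimizer fall with the number of scans? Does it fall to zero, and for which texts?

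The closest earlier result is due to Chakraborty, Das and Krauthgamer [3]. For a uniformly random text with random insertions and deletions at a small rate $\delta$, they show that the consensus of three copies has error $O(\delta^2\log(1/\delta))$ per symbol.

Other methods have been studied under the name *trace reconstruction*. For random texts and deletions alone, Chen, De, Lee, Servedio and Sinha [6] show that the best possible error is $(m\delta)^{\Theta(m)}$ when $m\delta$ is small. Chase and Peres [4] show that it tends to zero as $m$ grows. Random texts can be recovered exactly from $O(\log n)$ copies when the insertion and deletion rates are a small multiple of $1/\log n$ [1, 10], and from $\exp(O(\log^{1/3}n))$ copies at constant rates [7]. For arbitrary texts, periodic substrings are isolated as the hard case in [5], at deletion rates polynomially small in $n$.

In this paper, we determine the small-noise error exponent of consensus voting on random texts for every odd number of scans. We show that it is the best possible when error locations are random but error types are not under our control. We then prove a bound for every text without long periodic stretches, at noise levels that do not depend on its length. To our knowledge, recovery of all such texts from $O(\log n)$ copies was not known by any method.

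## PRELIMINARIES

A *text* is a string $x=x_1\cdots x_n$ over an alphabet of $q\ge2$ letters. The edit distance $d(u,v)$ is the least number of insertions, deletions and substitutions that turn $u$ into $v$. It is a metric, is subadditive under concatenation, and is unchanged when a common prefix or suffix is removed.

A *splitting* of a string $y$ writes it as $y_1\cdots y_n$, where the blocks $y_t$ are possibly empty words. The text itself is always split into letters. For an interval $I$ of positions, $y_I$ denotes the concatenation of its blocks. For numbers $k_t$, we write $k_I=\sum_{t\in I}k_t$.

Given a splitting of $y$, every string $z$ has a splitting with $\sum_td(z_t,y_t)=d(z,y)$, obtained by cutting an optimal alignment. We call it *optimal against* $y$. It satisfies $\sum_{t\in I}d(z_t,y_t)=d(z_I,y_I)$ on every interval.

A *scanner of level* $\delta\in(0,\frac12]$ works as follows. In each scan, each position $t$ receives an integer *budget* $j_t\ge0$ with
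$$\Pr(j_t\ge s)=\delta^s,\qquad s=0,1,2,\dots$$
All budgets are independent of each other and of the text. A position is *marked* if $j_t\ge1$. The scan is a string $y=y_1\cdots y_n$ with $d(x_t,y_t)\le j_t$. The blocks may otherwise depend in any way on the text, the budgets of all scans, and further randomness.

A scanner is *memoryless* if, given the text, all blocks are independent and the law of $y_t$ depends only on $x_t$. The usual insertion–deletion–substitution channels are of this kind. The *deletion scanner* simply deletes every marked letter.

A union bound over the ways of distributing $s\ge1$ units among the positions of $I$ gives
$$\Pr(j_I\ge s)\le\binom{|I|+s-1}{s}\delta^s\le\big[e\delta(|I|/s+1)\big]^s.\tag{1}$$

A *consensus* of scans $y^1,\dots,y^m$ is a string $\hat x$ minimizing $\sum_id(\hat x,y^i)$. Our results hold however ties are broken.

A *random text* has independent, identically distributed letters. We write $\mathtt a$ for a likeliest letter and $\gamma=e^{-H}<1$ for its probability. For uniform letters, $H=\ln q$. In results on random texts, $m$ is odd and $r=(m+1)/2$. The positive constants $c$ and $C$ there may depend on the letter distribution and on an accuracy parameter $\eta$, but not on $n$, $m$ or $\delta$.

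## HOW REPETITION IN THE TEXT MISLEADS THE VOTE

Suppose the text contains a run $\mathtt a^L$. Deletions at different places in the run have the same effect, so unrelated accidents cast identical votes. One scan shortens the run with probability about $1-e^{-\delta L}$, while such runs occur with frequency about $e^{-HL}$. This suggests comparing an exponentially distributed run length with the median distance, over the scans, to the first deletion.

Let $T_h$ be the $h$-th smallest of $m$ independent exponential variables of rate $\delta'$. Its successive spacings are independent and exponential, so
$$\Pr(T_h\le L)=\Pr\big(\mathrm{Bin}(m,1-e^{-\delta'L})\ge h\big),\qquad E\,e^{-H'T_h}=\prod_{i=m-h+1}^m\Big(1+\frac{H'}{i\delta'}\Big)^{-1}.\tag{2}$$
We therefore define
$$\Phi(p)=\Pr(\mathrm{Bin}(m,p)\ge r),\qquad \Pi(v)=\prod_{i=r}^m(1+v/i)^{-1},\qquad \varepsilon=\Pi(H/\delta).$$

The function $-\ln\Pi$ is increasing, concave and zero at the origin. Hence
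$$\Pi(\lambda v)\le\Pi(v)^\lambda\quad(0\le\lambda\le1),\qquad \Pi(\lambda v)\ge\Pi(v)^\lambda\quad(\lambda\ge1).\tag{3}$$
Since $\Pi(1)=\frac12$ and $1/\Pi(v)\ge v/2$, we have for $\delta\le H$
$$2^{-H/\delta}\le\varepsilon\le2\delta/H.\tag{4}$$
For fixed $m$, $\varepsilon$ has order $\delta^r$. The ratio of $\ln(1/\varepsilon)$ to $(H/\delta)\ln2$ tends to 1 as $m\delta\to\infty$.

Runs are only one way for the vote to fail. The next section shows that all other ways together leave the exponent unchanged.

## ANALYSIS I – RANDOM TEXTS

We first need a measure of how repetitive a part of the text is. Ours is a variant of the self-edit distance of Cassis, Kociumaka and Wellnitz [2]. Lemma 1 adapts their observation that two cheap alignments can avoid each other only on a repetitive string.

Let $F=\{t_1<\dots<t_\ell\}$ be a set of positions. A *scheme* assigns integer offsets $o_1,\dots,o_\ell\ge0$ to them, and we put $o_0=0$. Position $t_i$ is *copied* if $1\le o_i<t_i$ and $x_{t_i}=x_{t_i-o_i}$. The cost of the scheme is $\sum_i|o_i-o_{i-1}|$ plus the number of positions not copied. Let $\sigma(F)$ be the least cost.

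A single position has $\sigma=1$, and restricting a scheme shows that $\sigma$ is monotone under inclusion. If $F'$ lies to the right of $F$, joining two schemes gives $\sigma(F\cup F')\le2\sigma(F)+\sigma(F')$. Consequently, a union of intervals that share a point and each have $\sigma\le s$ has $\sigma\le3s$.

**Lemma 1** *Split $z$ optimally against $x$, and put $k_t=d(x_t,z_t)$. Let $y=y_1\cdots y_n$ with $d(x_t,y_t)\le j_t$. The positions can be partitioned into intervals, called pieces, such that $d(z,y)=\sum_Id(z_I,y_I)$ and*
$$\sigma(I)\le9(k_I+j_I)$$
*for every piece with $|I|\ge2$ or $k_I+j_I\ge1$. Moreover,*
$$d(z,y)-d(x,y)\ge d(x,z)-2\sum_I\min(k_I,j_I).\tag{5}$$

Proof: Take a second splitting $z=z'_1\cdots z'_n$, optimal against $y$. Cut after position $t$ whenever $z_1\cdots z_t=z'_1\cdots z'_t$. On each resulting piece $z_I=z'_I$, which gives the formula for $d(z,y)$ and also
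$$\sum_{t\in I}d(z'_t,y_t)=d(z_I,y_I)\le k_I+j_I.$$

The bound on $\sigma$ is clear for a single position, so let $|I|\ge2$. Pair $s\in I$ with $t\in I$ if $z_s=x_s$, $z'_t=x_t$, and these two blocks occupy the same place in $z$. The pairing preserves order, and $x_s=x_t$ in every pair. Also $s\ne t$, since otherwise $\{t\}$ would be a piece.

At most $k_I+2j_I$ positions $t$ have $z'_t\ne x_t$. The blocks $z_s\ne x_s$ contain at most $2k_I$ letters in all. So the number $u$ of unpaired $t$, which is also the number of unpaired $s$, is at most $3k_I+2j_I$.

For each pair, give position $\max(s,t)$ the offset $|s-t|$. These positions increase strictly from pair to pair, and all are copied. Elsewhere keep the preceding offset. Starting from zero, $s-t$ changes between pairs by at most the number of unpaired indices passed. The scheme therefore costs at most $u+2u\le9(k_I+j_I)$.

Finally, $d(x_I,z_I)=k_I$, so the triangle inequality gives
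$$d(z_I,y_I)-d(x_I,y_I)\ge\max(k_I-2j_I,\,-k_I).$$
Summing, and using $d(x,y)\le\sum_Id(x_I,y_I)$, proves (5). □

**Lemma 2** *For each $\eta\in(0,1)$ there is $A\ge1$ with the following property. If the letters at a set $F$ of positions are drawn independently from the letter distribution, and the other letters are fixed, then*
$$\Pr\big(\sigma(F)\le|F|/A\big)\le e^{-(1-\eta)H|F|}.$$

Proof: Fix a scheme and reveal the letters from left to right. Each is copied with conditional probability at most $\gamma$. Summing over schemes gives, for $0<u<1$,
$$E\,u^{\sigma(F)}\le\Big[(\gamma+u)\frac{1+u}{1-u}\Big]^{|F|}.$$
By Markov's inequality, the probability in question is at most $u^{-|F|/A}$ times this. Choose $u$ small and then $A$ large. □

**Theorem 1** *Let the text be random. For each $\xi>0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$, all $n$, all odd $m$ and every scanner of level $\delta$,*
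$$E\,d(x,\hat x)\le n\,\varepsilon^{1-\xi}.$$
*For each fixed odd $m$, $E\,d(x,\hat x)=O(n\delta^{(m+1)/2})$ as $\delta\to0$.*

Proof: Fix $\eta\in(0,1/20]$ and put $h=\lceil(\frac12-2\eta)m\rceil$. The proof has three steps.

*Step 1 – Charging errors to positions.* For scan $i$ and position $t$, let
$$W_i(t)=\max\{\,j^i_I:\ I\text{ an interval},\ t\in I,\ \sigma(I)\le18j^i_I/\eta\,\},$$
with $W_i(t)=0$ if there is no such interval. Call $t$ *bad* if $W_i(t)>0$ for at least $h$ scans. These definitions involve only the text and the budgets.

Apply Lemma 1 to $z=\hat x$ and each scan, and let $k=d(x,\hat x)$. Since $\hat x$ does at least as well as $x$, (5) gives
$$mk/2\le\sum_i\sum_I\min(k_I,j_I^i).$$
Call a piece of scan $i$ *strong* if $j^i_I\ge\eta k_I>0$. A strong piece has $\sigma(I)\le18j^i_I/\eta$, so $W_i(t)\ge j^i_I$ throughout it.

Pieces that are not strong contribute at most $\eta mk$ to the sum. Strong pieces without a bad position contribute at most $(h-1)k\le(\frac12-2\eta)mk$. A strong piece containing a bad position $t$ contributes at most $W_i(t)$. Therefore
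$$\eta mk\le\sum_{t\text{ bad}}\sum_iW_i(t).\tag{6}$$

*Step 2 – One scan.* Fix $x$ and $t$, and write $W=W_1(t)$. Take $A$ from Lemma 2 and put $B=54A/\eta$. Let $\Lambda$ be the greatest length of an interval $I\ni t$ with $\sigma(I)\le|I|/A$, or zero if there is none.

Let $Z_s$ be the union of the intervals that contain $t$ and have $\sigma\le18s/\eta$. Then $\sigma(Z_s)\le54s/\eta$, so $|Z_s|\le\Lambda+Bs$. If $W=s\ge1$, then $j_{Z_s}\ge s$. By (1),
$$\Pr(W=s)\le\big[e\delta(\Lambda/s+B+1)\big]^s.$$
For small $\delta$, the bracket is at most $\frac12$ whenever $s\ge11\delta\Lambda$. In particular,
$$E\,W\le11\delta\Lambda+2.\tag{7}$$

Choose a constant $R\ge11$ with $e\sum_{s>R}s2^{1-s}\le\eta/50$, and put $L=\Lambda+BR$. Suppose that $\delta\Lambda\le1$. Then
$$\sum_{s>R}s\Pr(W=s)\le\eta\delta L/50.$$
The event $1\le W\le R$ requires a mark in $Z_R$. For small $\delta$ we have $\delta L\le2$ and $1-\delta\ge e^{-(1+\eta/2)\delta}$. It follows that
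$$\Pr(W>0)\le1-(1-\delta)^L+\eta\delta L/50\le p,\qquad E\,W\le Rp,\tag{8}$$
where $p=1-e^{-(1+\eta)\delta L}$.

*Step 3 – All scans.* Let $T_h$ be as in (2), with $\delta'=(1+\eta)\delta$, independent of the text. If $\delta\Lambda\le1$, then (8) and the independence of the budgets give
$$E\big[W\mathbf 1_{t\text{ bad}}\mid x\big]\le Rp\Pr\big(\mathrm{Bin}(m-1,p)\ge h-1\big)\le R\Pr(T_h\le L\mid x).$$
If $\delta\Lambda>1$, then $\Pr(T_h\le L\mid x)\ge\frac12$, and we use (7). In both cases the left side is at most $C(1+\Lambda)\Pr(T_h\le\Lambda+BR\mid x)$.

By Lemma 2, $\Pr(\Lambda=\ell)\le\ell e^{-(1-\eta)H\ell}$ for $\ell\ge1$. Hence $E[(1+\Lambda)\mathbf 1_{\Lambda\ge s}]\le Ce^{-(1-2\eta)Hs}$ for all real $s$. Combining this with (6) and (2),
$$\frac{E\,k}{n}\le C\,E\,e^{-(1-2\eta)HT_h}\le C\prod_{i=m-h+1}^m\Big(1+\frac{(1-3\eta)H}{i\delta}\Big)^{-1}.$$

This product is $\Pi((1-3\eta)H/\delta)$ with $r-h$ factors omitted. If $m<1/(4\eta)$, none is omitted, which proves the statement for fixed $m$. In general $r-h\le8\eta r$, and the logarithms of any two factors are within a factor of 2 of each other. By (3),
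$$E\,k/n\le C\varepsilon^{(1-3\eta)(1-16\eta)}.$$
Take $\eta$ small. By (4), $\varepsilon\to0$ uniformly in $m$, so the constant is absorbed for small $\delta$. □

With three scans the error is $O(\delta^2)$, which removes the logarithm from the bound of [3] for the exact consensus.

## LOWER BOUNDS FOR RANDOM TEXTS

In this section, we show that Theorem 1 is sharp in two senses. No method does better against all scanners, and the consensus does no better against plain deletions. Both proofs use runs of a suitable length.

**Lemma 3** *Fix $\eta\in(0,1/20]$. For small $\delta$ and every odd $m$, some integer $1\le L\le1/\delta$ satisfies*
$$L^{-1}\gamma^L\,\Phi\big(1-e^{-(1-\eta)\delta L}\big)\ge c\,\Pi\big((1+4\eta)H/\delta\big)\ge c\,\varepsilon^{1+4\eta}.$$

Proof: Let $T=T_r$ with $\delta'=(1-\eta)\delta$. The left side equals $L^{-1}e^{-HL}\Pr(T\le L)$. Let $V$ be its supremum over all integers $L\ge1$, and put $H'=(1+2\eta)H$. By (2),
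$$\Pi\big((1+4\eta)H/\delta\big)\le E\,e^{-H'T}\le\sum_{L\ge1}e^{-H'(L-1)}\Pr(T\le L)\le CV.$$
Since $\Pr(T\le\lfloor1/\delta\rfloor)\ge\frac12$, restricting to $L\le1/\delta$ loses at most a factor of 2. The last inequality of the lemma follows from (3). □

**Theorem 2** *Let the text be random. For each $\xi>0$ there is $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and odd $m$, there is a scanner of level $\delta$, with scans independent and identically distributed given the text, for which every estimate $\tilde x$ computed from the scans satisfies*
$$\liminf_{n\to\infty}E\,d(x,\tilde x)/n\ge\varepsilon^{1+\xi}.$$
*This holds even if the scanner and $n$ are known.*

Proof: Take $L$ from Lemma 3. Take $A$ from Lemma 2 with parameter $\frac12$, and an integer $M\ge18A$ such that $\sum_{s\ge2}se^{-HM(s-1)/2}\le\frac12$.

Parse the text from the left into *cells*. A cell has a *head*, consisting of a possibly empty run of $\mathtt a$'s and one other letter, followed by a *tail* of $M$ letters. Ignore an incomplete last cell. Call a cell *special* if the run in its head has length $L$ or $L+1$.

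Put $p=\min(\frac12,1-e^{-\delta L})$. In each special cell of each scan, independently, the scanner displays the other of the two run lengths with probability $p$. It can do so because the run contains a mark with probability at least $p$, and a marked letter can be deleted or doubled. It makes no other edits.

The $m$ lengths displayed for a special cell have two possible laws, one for each true length. Their pointwise minimum has total mass $2\Phi(p)$. We can therefore generate the scans as follows. Declare each special cell *erased* with probability $2\Phi(p)$, independently of its length. In erased cells, draw the displayed lengths from the normalized minimum. In other special cells, draw them from the remainder of the true law.

Pair the first erased cell with the second, the third with the fourth, and so on. Let $x'$ be the text obtained by exchanging the run lengths within every pair. This operation is its own inverse, and it preserves the length of the text, its probability and the scans. Thus $x$ and $x'$ have the same joint law with the scans, and
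$$E\,d(x,\tilde x)=E\,d(x',\tilde x)\ge\tfrac12E\,d(x,x').$$

Let $N$ be the number of cells that change. The cells of an infinite random text are independent and identically distributed, with mean length $M+1/(1-\gamma)$. A cell is special with probability $\gamma^L(1-\gamma^2)$, and two special cells have different run lengths with probability $2\gamma/(1+\gamma)^2$. The law of large numbers gives
$$\liminf_n E\,N/n\ge c\gamma^L\Phi(p).$$

It remains to show that the changes do not cancel. Apply Lemma 1 with $z=x$ and $y=x'$, taking $j_t=1$ at the first letter of each changed cell and $j_t=0$ elsewhere. A piece with exactly one change contributes 1 to $d(x,x')$.

A piece with $s\ge2$ changes has $\sigma\le9s\le18(s-1)$, and it contains the tails of $s-1$ consecutive changed cells. Given all heads and erasures, the tails consist of independent random letters. By Lemma 2, a given set of $s-1$ tails has such a small $\sigma$ with probability at most $e^{-HM(s-1)/2}$. By the choice of $M$, on average at most half of the changes lie in such pieces.

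Hence $E\,d(x,x')\ge E\,N/2$. Finally, $\Phi(p)\ge\frac12\Phi(1-e^{-\delta L})$, and Lemma 3 with small $\eta$, together with (4), completes the proof. □

The scanner just constructed is deliberately misleading. The next theorem concerns ordinary ones.

**Theorem 3** *Let the text be random.*

1. *For each $\xi>0$, all sufficiently small $\delta$ and all odd $m$, the deletion scanner gives*
$$\liminf_{n\to\infty}E\,d(x,\hat x)/n\ge\varepsilon^{1+\xi}.$$
*For fixed odd $m$, this lower limit has order $\delta^{(m+1)/2}$.*

2. *Fix $c_0>0$. Suppose a memoryless scanner of level $\delta$ replaces $\mathtt a$ by a word that is empty with probability at least $c_0\delta$, has mean length at most 1, and contains on average at most $1-c_0\delta$ copies of $\mathtt a$. Then, for sufficiently small $\delta$ and all odd $m$,*
$$\liminf_{n\to\infty}E\,d(x,\hat x)/n\ge e^{-C/\delta},$$
*where $C$ depends only on $c_0$ and the letter distribution.*

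The second part includes deletions and uniformly random insertions at equal rates.

Proof: We first show that a run which misleads the scans forces errors nearby. We then count such runs in the two cases. In this proof $j_t$ denotes the actual distance $d(x_t,y_t)$, for which (1) and Lemma 1 remain valid.

A length $L$ and an integer constant $D\ge1$ will be chosen below. Take $A$ from Lemma 2 with parameter $\frac12$, and an integer $M\ge54AD$ with $2\sum_{\ell\ge M}e^{-H\ell/2}\le\frac12$. Divide the text into $\lfloor n/L\rfloor$ consecutive *sites* of length $L$, ignoring the remainder. A *flank* of a site $S$ is an interval adjacent to it on either side.

Call $S$ *eligible* if $x_S=\mathtt a^L$ and every flank $F$ with $|F|\ge M$ has $\sigma(F)>|F|/A$. By Lemma 2, this has probability at least $\gamma^L/2$.

Call a scan *quiet* at $S$ if $j_S\le D$ and $j_F\le|F|/M$ for every flank. Given the text, the condition on flanks is independent of the blocks in $S$. By (1), it fails with probability at most $2\sum_{s\ge1}[e\delta(M+1)]^s=O(\delta)$.

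The *gain* of a quiet scan is $d(\mathtt a^L,y_S)-d(\mathtt a^{L-1},y_S)$, and the gain of any other scan is $-1$. An eligible site is *misleading* if the $m$ gains have a positive sum.

Split $z=\hat x$ optimally against $x$, with $k_t=d(x_t,z_t)$. We claim that every misleading site $S$ meets an interval $I$ with
$$k_I\ge1,\qquad |I|\le L+2Mk_I.\tag{9}$$
Suppose not. Then $k_S=0$. Take a quiet scan and one of its pieces $I$ that meets $S$. Let $F$ be the longer of the two possibly empty flanks forming $I\setminus S$. If $|F|\ge M$, then
$$j_I\le D+2|F|/M\le|F|/(18A),\qquad 9(k_I+j_I)\ge\sigma(F)>|F|/A.$$
These give $k_I>|F|/(18A)$, so $I$ satisfies (9), contrary to assumption. Hence $|F|<M$. The scan then has no edits in $I\setminus S$, and the failure of (9) forces $k_I=0$.

On the union of the pieces meeting $S$, the strings $z$ and $y$ therefore read $u\,\mathtt a^Lv$ and $u\,y_Sv$ for some words $u,v$. Deleting one $\mathtt a$ from $z_S$ reduces the distance to this scan by at least its gain. The same holds for a scan that is not quiet, by the triangle inequality. The total distance falls, which is impossible for a consensus. This proves the claim.

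An interval satisfying (9) meets at most $(2M+3)k_I$ sites. From all such intervals choose a minimal subfamily with the same union. It covers no position more than twice. Thus
$$d(x,\hat x)\ge\frac{\#\{\text{misleading sites}\}}{2(2M+3)}.\tag{10}$$

*Case 1 – Deletions.* Take $L$ from Lemma 3. The gain is $+1$ if the scan is quiet and $j_S\ge1$, and is $-1$ otherwise. The first event has probability at least
$$(1-O(\delta))\Big[1-e^{-\delta L}-\frac{\delta L}{(D+1)!}\Big]\ge1-e^{-(1-\eta)\delta L}$$
when $D$ is large and $\delta$ is small. By (10) and Lemma 3, the lower limit is at least $c\,\Pi((1+4\eta)H/\delta)$. This gives both lower bounds in part 1, and Theorem 1 gives the matching upper bound for fixed $m$.

*Case 2 – Other memoryless scanners.* Take $L=\lceil\lambda/\delta\rceil$ for a large constant $\lambda$. Let $y_S$ have length $U$ and contain $V$ copies of $\mathtt a$. Then $d(\mathtt a^L,y_S)=\max(L,U)-\min(L,V)$, so the gain of a quiet scan is
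$$\mathbf 1_{U<L}-\mathbf 1_{V\ge L}.$$
The length of one block has variance at least $c_0\delta/2$ and third absolute central moment $O(\delta)$. Since $E\,U\le L$, the Berry–Esseen theorem gives $\Pr(U<L)\ge\frac12-O(\lambda^{-1/2})$. Chebyshev's inequality gives $\Pr(V\ge L)=O(1/\lambda)$, and Markov's gives $\Pr(j_S>D)=O(\lambda/D)$.

Choose $\lambda$ large, then $D$ large, then $\delta$ small. The expected gain is then at least $\frac14$. The average of the $m$ gains is at most 1, so it is positive with probability at least $\frac14$. By (10), the lower limit is at least $c\gamma^L/L\ge e^{-C/\delta}$. □

For the deletion scanner the floor is a property of consensus voting, since other methods drive the error on uniform binary texts to zero [4]. We can also locate the length of text at which perfect recognition ends.

**Corollary** *Let the text be random, fix $\xi>0$, and let $\delta\to0$, with $n$ and odd $m$ depending on $\delta$. If $n\le\varepsilon^{-(1-\xi)}$, then $\Pr(\hat x=x)\to1$ for every scanner of level $\delta$. If $n\ge\varepsilon^{-(1+\xi)}$, then $\Pr(\hat x=x)\to0$ for the deletion scanner.*

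Proof: The first statement follows from Theorem 1, applied with $\xi/2$, and Markov's inequality.

For the second, $d(x,y)$ is exactly the number of deletions. If some site reads $\mathtt a^L$ and is shortened in a majority of scans, deleting one of its letters improves on $x$. These events are independent across the $\lfloor n/L\rfloor$ sites. With $L$ from Lemma 3 and $\eta$ small, their expected number tends to infinity. □

In particular, let $\delta=\kappa/\ln n$. If $\kappa<H\ln2$, then $O(\log n)$ scans give a perfect consensus with high probability. If $\kappa>H\ln2$, no odd number of scans does so under deletions.

## ANALYSIS II – ARBITRARY TEXTS

The preceding analysis used randomness to rule out approximate repetition. A fixed text may be full of approximate repetitions, at every scale. We now show that it is enough to control the exact ones.

A substring has *period* $p$ if $x_t=x_{t+p}$ whenever both positions lie in it. Fix a nondecreasing function $\varphi$ with
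$$\varphi(p)\ge p,\qquad\sum_{p\ge1}\frac{\ln\varphi(p)}{p^2}<\infty.\tag{11}$$
Examples are $\varphi(p)=p$ and $\varphi(p)=\exp(p^{0.99})$.

**Theorem 4** *There is a constant $C$, depending only on $\varphi$, with the following property. Let $K\ge1$, and let $x$ be any text in which, for every $p$, each substring of period $p$ has length at most $K\varphi(p)$. Then for every $m\ge1$ and every scanner of level $\delta$,*
$$E\,d(x,\hat x)\le55\,q\,n\,(CK\delta)^{m/2}.$$

A text in which no nonempty word occurs $K$ times in a row satisfies the hypothesis with $\varphi(p)=p$. If $\delta\le1/(4CK)$, Theorem 4 gives $\Pr(\hat x\ne x)\le55qn2^{-m}$.

Proof: Fix a rival string $z$ with $d(x,z)=k\ge1$, and consider one scan. Let
$$\Delta=\min_y\,[d(z,y)-d(x,y)],$$
where $y$ ranges over all scans that the budgets allow. This is an integer in $[-k,k]$ that depends only on the budgets. The first four steps prove that, for a constant $C_2\ge1$ and $K\delta\le1/(4C_2^2)$,
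$$\Pr(\Delta\le k-2\alpha)\le2C_2^k(K\delta)^\alpha\qquad(\alpha\ge0).\tag{12}$$

*Step 1 – Removing edits that do not help the rival.* Call $t$ *altered* if $y_t\ne x_t$. Among the allowed choices of blocks $y_t$ attaining $\Delta$, take one with the fewest altered positions.

For a splitting of $z$, call $t$ *dirty* if $z_t\ne x_t$. Among the splittings optimal against $y$, take one for which the indicator vector of dirty positions is lexicographically smallest. We claim:

(i) *If $z_I=x_I$ on an interval $I$, then $I$ contains no altered or dirty position.*

Suppose $I$ contains an altered position. Obtain $y'$ by restoring $y_t=x_t$ throughout $I$. Then
$$d(z,y')\le d(z,y)-d(x_I,y_I),\qquad d(x,y')\ge d(x,y)-d(x_I,y_I).$$
So $y'$ attains $\Delta$ with fewer altered positions, a contradiction. Hence $y_t=x_t$ throughout $I$, and $y_I=z_I$. Optimality of the splitting now gives $z_t=y_t=x_t$ throughout $I$, proving (i). In particular, every altered position is dirty.

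Put $\rho_t=d(x_t,z_t)$. Let $s_t=\min(j_t,\rho_t)\ge1$ at altered positions, and $s_t=0$ elsewhere. Write $\rho=\sum_t\rho_t$ and $s=\sum_ts_t$. The triangle inequality gives $d(z_t,y_t)-d(x_t,y_t)\ge\rho_t-2s_t$. Therefore
$$\rho\ge k,\qquad\Delta\ge\rho-2s.\tag{13}$$

*Step 2 – Overhangs.* Call the maximal intervals of dirty positions *groups*. Number them $1,\dots,G$ from the left, and let group $g$ start at $t_g$. Its *overhang* $f_g$ is the length of the longest common prefix of $x_{t_g}\cdots x_n$ and $z_{t_g}\cdots z_n$. It measures how much further the match could have continued, as in the furthest-reaching paths of Ukkonen [9]. We claim:

(ii) *A group that contains no altered position and does not end at $n$ has overhang zero.*

Let the group be $[t,t']$. The word $z_{[t,t'+1]}$ is nonempty, and no position of $[t,t'+1]$ is altered. If the overhang were positive, this word would begin with $x_t$. We could then put $z_t=x_t$ and split the rest optimally against $x_{[t+1,t'+1]}$. The splitting would remain optimal against $y$, and its indicator vector would be lexicographically smaller. This proves (ii).

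*Step 3 – Large overhangs are separated by many edits.* Let $\tau_g=\sum_{t<t_g}\rho_t$. Also put $\tau_{G+1}=\rho$ and $f_{G+1}=\infty$. For $g<h\le G+1$ and $u=\tau_h-\tau_g$, we claim
$$\min(f_g,f_h)\le2Ku\varphi(u).\tag{14}$$

Write $z[t]$ for the $t$-th letter of $z$, and let $o=|z_1\cdots z_{t_g-1}|-(t_g-1)$. On $O=[t_g,t_g+f_g-1]$ we have $x_t=z[t+o]$. Let $O'=[t_g,t_h+f_h-1]$, or $O'=[t_g,n]$ if $h=G+1$. Then $|O\cap O'|\ge\min(f_g,f_h)$.

The interval $O'$ consists of groups $g,\dots,h-1$, which contain at most $u$ positions, and at most $u$ stretches, one following each of these groups. When $h\le G$, the last stretch includes the overhang of group $h$. On each stretch, $x_t=z[t+o']$ for a constant offset $o'$, and $|o'-o|\le u$ because $\big||z_t|-1\big|\le\rho_t$.

Suppose a stretch meets $O$, and let $t'$ be the last position of the group preceding it. Then $t'\in O$. If $o'=o$, we would have $z_{[t_g,t']}=x_{[t_g,t']}$, contrary to (i). So the part of the stretch inside $O$ matches $z$ at two different offsets. It therefore has period $|o'-o|\le u$, and length at most $K\varphi(u)$. Thus $|O\cap O'|\le u+uK\varphi(u)$, which proves (14).

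For $g\le G$, define
$$u_g=\min\{\,|\tau_h-\tau_g|:\ h\ne g,\ f_h\ge f_g\,\}.$$
By (14), $f_g\le2Ku_g\varphi(u_g)$. The numbers $\tau_g$ with $u_g\ge u$ lie in $[0,\rho-u]$ and are at least $u$ apart, so there are at most $\rho/u$ of them. With $\psi(u)=\ln(u^3\varphi(u))$, we obtain
$$\sum_g\psi(u_g)\le\rho\sum_{i\ge0}2^{-i}\psi(2^{i+1})=C_1\rho.\tag{15}$$
The constant $C_1$ is finite by (11).

*Step 4 – Counting.* For each dirty position in order, record $\rho_t$, $|z_t|$, $s_t$, and whether it ends a group. Record also whether the last group ends at $n$. Given $\rho_t$, there are at most $2(\rho_t+2)(\rho_t+1)\le12^{\rho_t}$ possible entries. There are $2^{\rho-1}$ compositions of $\rho$, so there are at most $24^\rho$ records with a given $\rho$.

Suppose $b$ groups contain an altered position, so that $b\le s\le\rho$. Record $(u_g,f_g)$ for these groups as well. Given $u_g$, there are at most $3Ku_g\varphi(u_g)=3Ke^{\psi(u_g)}/u_g^2$ values of $f_g$. By (15), the number of possibilities is at most
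$$e^{C_1\rho}\Big(\sum_{u\ge1}\frac{3K}{u^2}\Big)^b\le(5e^{C_1})^\rho K^s.$$

These data, with $x$ and $z$, determine every dirty position. Indeed, once the earlier groups are located, we know which suffixes of $x$ and $z$ remain. The length of their longest common prefix is $f_g$ plus the number of positions before the next group $g$. By (ii), either $f_g$ is recorded, or it is zero, or the group ends at $n$ and is located by its size.

For given data, the necessary conditions $j_t\ge s_t$ hold with probability $\delta^s$. If $\Delta\le k-2\alpha$, then (13) gives $s\ge\alpha+(\rho-k)/2$. With $C_2=120e^{C_1}$ and $K\delta\le1/(4C_2^2)$,
$$\Pr(\Delta\le k-2\alpha)\le\sum_{\rho\ge k}C_2^\rho(K\delta)^{\alpha+(\rho-k)/2}\le2C_2^k(K\delta)^\alpha.$$
This is (12).

*Step 5 – All scans and all rivals.* Put $C=36C_2^2$ and $\nu=q(CK\delta)^{m/2}$. First suppose $\nu\le1/(4e)$. Then $CK\delta<1$, so (12) applies.

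If $z$ is a consensus, the independent values $\Delta_1,\dots,\Delta_m$ have sum at most zero. Each takes at most $2k+1$ values. By (12), this event has probability at most
$$\big[2(2k+1)C_2^k\big]^m(K\delta)^{mk/2}\le(CK\delta)^{mk/2}.$$

A string at distance $k$ from $x$ is specified by placing $k$ edits among the $n$ letters and $n+1$ gaps, with at most $q$ choices for each edit. Hence
$$\Pr\big(d(x,\hat x)=k\big)\le\binom{2n+k}{k}\nu^k\le\big[e\nu(2n/k+1)\big]^k.$$
The bracket is always at most $3e\nu n$, and it is at most $\frac12$ when $k\ge8e\nu n$. Therefore
$$E\,d(x,\hat x)\le8e\nu n+3e\nu n\sum_{k\ge1}k2^{1-k}=20e\nu n\le55\nu n.$$

If instead $\nu>1/(4e)$, the triangle inequality gives $d(x,\hat x)\le\frac2m\sum_id(x,y^i)$. The expectation is then at most $2n\delta/(1-\delta)\le2n\le55\nu n$. □

## BOUNDS ON TOLERABLE REPETITION

The noise level of order $1/K$ in Theorem 4 cannot be raised by more than a constant factor. Suppose the text has a run of length $K$ and $K\delta>\ln2$. The deletion scanner then shortens that run with probability greater than $\frac12$. As in the Corollary, $\Pr(\hat x=x)\to0$ as $m\to\infty$.

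A restriction is also needed at every larger period.

**Theorem 5** *Suppose $x$ has a substring of period $p$ and length at least $p(\lceil\delta^{-p}\rceil+1)$. Let $x'$ be the shorter text obtained by deleting one period from it. There is a scanner of level $\delta$ under which any number of scans of $x$ have the same joint law as that number of scans of $x'$.*

Proof: The substring contains $\lceil\delta^{-p}\rceil$ disjoint intervals of length $p$. With probability at least $1-1/e$, one of them is entirely marked, and deleting it produces $x'$.

In $x'$, with probability at least $1-1/e$, some position of the remaining periodic substring has budget at least $p$. Inserting one period there produces $x$.

Since $1-1/e>\frac12$, the scanner can make the scans of either text independent and equal to $x$ or $x'$ with probability $\frac12$ each. □

Thus Theorem 4 permits periodic stretches as long as $\exp(p^{0.99})$ at a constant noise level, while a stretch of length about $p\delta^{-p}$ makes two texts indistinguishable from their scans. We have not determined the exact boundary between these growth rates.

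## CONCLUSIONS

For a single feature, Zhou and Lopresti [11] showed that voting removes the errors caused by random fluctuation and leaves the intrinsic ones. In this paper, we have proved a counterpart for sequences. On random texts at low noise, the worst-case error of consensus voting is $\varepsilon^{1+o(1)}$ for every odd number of scans, and no method has a better worst-case exponent. The floor $2^{-(1+o(1))H/\delta}$ plays the role of the intrinsic error. On a fixed text whose periodic stretches obey the bound in Theorem 4, with $K\delta$ small, there is no floor, and the error falls exponentially in the number of scans.

Our results concern accuracy and do not address the cost of computing a consensus. They also assume independent error locations, so they do not cover a defect of the page that affects every scan. For memoryless scanners that mix several types of error as in Theorem 3, the floor is $e^{-\Theta(1/\delta)}$, and finding the constant in that exponent remains open.
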